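# STRONG CONVERGENCE OF INERTIAL HALPERN SIMULTANEOUS ALGORITHMS FOR DEMICONTRACTIVE MAPPINGS: A CHARACTERIZATION OF THE ADMISSIBLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Huang and Wang proved that an inertial Halpern simultaneous algorithm converges strongly in Hilbert spaces for finitely many demicontractive mappings which have a common fixed point and satisfy the demiclosedness condition. Keeping their parameter conditions and writing demicontractivity in its metric form, we determine all real Banach spaces in which this theorem is true. They are the smooth spaces whose duality mapping is weakly sequentially continuous at the origin and whose unit ball satisfies a slice condition weaker than uniform convexity. In particular, the theorem holds in a uniformly convex space with a uniformly Gâteaux differentiable norm if and only if the space has the Opial property. If such a space is separable, convergence also holds without the Opial property when demiclosedness is replaced by Δ-demiclosedness.

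**Keywords.** Banach space; Demicontractive mapping; Duality mapping; Halpern iteration; Opial property.

## 1. INTRODUCTION

Halpern's iteration [5] is a basic way to obtain norm convergence to a fixed point in infinite dimensions. For nonexpansive mappings, its theory reaches far beyond Hilbert spaces and covers all uniformly smooth spaces; see [14, 17, 18]. For quasi-nonexpansive and demicontractive mappings, the dependence on the geometry of the space is much less clear.

In 2010, Maingé [11] proved strong convergence of the viscosity method for relaxed quasi-nonexpansive mappings in Hilbert spaces under a demiclosedness assumption. In 2020, Tan, Zhou and Li [19] combined Halpern's iteration for one nonexpansive mapping with an inertial step. Xiao, Huang and Wang [20] then studied the simultaneous algorithm

$$\begin{cases} u_n=x_n+\delta_n(x_n-x_{n-1}),\\ y_n=\alpha_n^0u_n+\sum_{i=1}^s\alpha_n^iU_iu_n,\\ x_{n+1}=v_nu+(1-v_n)y_n,\qquad n\ge0,\end{cases}\tag{1.1}$$

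where each $U_i$ is demicontractive and each $I-U_i$ is demiclosed at the origin. Under conditions $(D_1)$–$(D_4)$ below, they showed that in a Hilbert space $\{x_n\}$ converges strongly to the projection $p$ of $u$ onto the common fixed point set $F$. Komiya and Takahashi [7] treated infinite families in Hilbert spaces. Recently, Barros, Behling, Guigues and Santos [1] obtained rates in Euclidean spaces under error bounds.

The usual strong convergence proof rests on the implication

$$\xi_k\rightharpoonup z\in F\quad\Longrightarrow\quad\limsup_{k\to\infty}\langle u-p,J(\xi_k-p)\rangle\le0,\tag{1.2}$$

where $J$ is the duality mapping. In Banach spaces, (1.2) is customarily secured by assuming that some duality mapping is weakly sequentially continuous everywhere; see, e.g., [14]. The arguments of [17, 18] avoid this assumption, but they use nonexpansiveness. Another approach replaces both the class of mappings and the averaging by their Bregman counterparts [13]. To our knowledge, the spaces in which (1.1) itself converges for all such families have not been identified.

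In this paper, we show that the theorem of [20] holds in a Banach space if and only if the space satisfies conditions $(G_1)$–$(G_3)$ of Section 2. Implication (1.2) can fail in these spaces, so we argue differently. We first prove that the orbit is relatively compact, using its distances to polytopes in $F$. We then construct the limit by averaging. If one of the three conditions fails, we construct a divergent orbit for every admissible sequence $\{v_n\}$. Finally, we give examples showing that neither a weakly continuous duality mapping nor uniform convexity is necessary.

## 2. PRELIMINARIES

Let $X\neq\{0\}$ be a real Banach space with closed unit ball $B_X$, and let $C\subset X$ be nonempty, closed and convex. Weak and strong convergence are written $\rightharpoonup$ and $\to$. The normalized duality mapping is

$$Jx=\{f\in X^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\}.$$

The space is *smooth* if $J$ is single-valued. Then $J$ is homogeneous and norm-to-weak\* continuous. If the norm is uniformly Gâteaux differentiable, this continuity is uniform on bounded sets. In a smooth space, the following facts are standard.

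$(C_1)$ $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$ for all $x,y\in X$.

$(C_2)$ If $A$ is convex and $p\in A$ is nearest to $x$, then $\langle a-p,J(x-p)\rangle\le0$ for all $a\in A$.

**Definition 2.1.** Let $\tau<1$. A mapping $U:C\to C$ with $Fix(U)\ne\emptyset$ is *$\tau$-demicontractive* if

$$\|\tau x+(1-\tau)Ux-q\|\le\|x-q\|,\qquad x\in C,\ q\in Fix(U).\tag{2.1}$$

It is *quasi-nonexpansive* if (2.1) holds with $\tau=0$.

**Remark 2.1.** In a Hilbert space, the square of the left side of (2.1) equals

$$\tau\|x-q\|^2+(1-\tau)\|Ux-q\|^2-\tau(1-\tau)\|x-Ux\|^2.$$

Hence (2.1) is equivalent to $\|Ux-q\|^2\le\|x-q\|^2+\tau\|x-Ux\|^2$, the definition used in [20].

In an $r$-uniformly smooth space, a customary definition is $\langle x-Ux,J_r(x-q)\rangle\ge\kappa\|x-Ux\|^r$, where $\kappa>0$ and $J_rx=\|x\|^{r-2}Jx$. By Xu's inequality $\|x+y\|^r\le\|x\|^r+r\langle y,J_rx\rangle+c_r\|y\|^r$ [21], this implies (2.1) with $1-\tau=(r\kappa/c_r)^{1/(r-1)}$.

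**Definition 2.2.** The mapping $I-U$ is *demiclosed at the origin* if $\xi_k\in C$, $\xi_k\rightharpoonup z$ and $\xi_k-U\xi_k\to0$ imply $Uz=z$. Following Lim [8], a bounded sequence $\{\xi_k\}\subset C$ *Δ-converges* to $z\in C$ if

$$\limsup_{k\to\infty}\big(\|\xi_k-z\|-\|\xi_k-y\|\big)\le0,\qquad y\in C.$$

Replacing weak convergence by Δ-convergence defines *Δ-demiclosedness at the origin*.

In a uniformly convex space, every bounded sequence in $C$ has a Δ-convergent subsequence. One takes a regular subsequence and its asymptotic center in $C$; see [2, 8].

**Definition 2.3.** For $\|f\|=1$ and $\eta>0$, let $S(f,\eta)=\{x\in B_X:\langle x,f\rangle>1-\eta\}$. We consider the following conditions, the second being formulated for smooth spaces.

$(G_1)$ $X$ is smooth.

$(G_2)$ If $w_k\rightharpoonup0$, then $\langle y,Jw_k\rangle\to0$ for every $y\in X$.

$(G_3)$ For all $h\in X$ and $\varepsilon>0$, there is $\eta>0$ such that $\operatorname{diam}S(f,\eta)\le\varepsilon$ whenever $\|f\|=1$ and $\langle h,f\rangle\ge1$.

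Condition $(G_2)$ appears in the theory of nonexpansive mappings in [4, 16]. Without the restriction $\langle h,f\rangle\ge1$, condition $(G_3)$ is the usual description of uniform convexity by slices. Thus uniformly convex spaces satisfy $(G_3)$, and Hilbert spaces satisfy all three conditions.

Our proofs use four lemmas.

**Lemma 2.1.** *Let $X$ satisfy $(G_1)$ and $(G_3)$. Then $X$ is reflexive and strictly convex. Moreover, suppose that $\|a_k\|\to\rho>0$ and $\liminf_k\langle h,Ja_k\rangle>0$ for some $h\in X$. If*

$$\limsup_k\|b_k\|\le\rho\quad\text{and}\quad\liminf_k\langle b_k,Ja_k\rangle\ge\rho^2,$$

*then $a_k-b_k\to0$.*

*Proof.* For each unit functional $f$, condition $(G_3)$ gives $\operatorname{diam}S(f,\eta)\to0$ as $\eta\to0$. By completeness, $f$ attains its norm at exactly one point of $B_X$. This gives strict convexity, and James' theorem [12] gives reflexivity.

For the last assertion, note that $\|b_k\|\to\rho$. Put $f_k=Ja_k/\|a_k\|$. After rescaling $h$, we have $\langle h,f_k\rangle\ge1$ for large $k$. For every $\eta>0$, both $a_k/\|a_k\|$ and $b_k/\|b_k\|$ eventually belong to $S(f_k,\eta)$. Now apply $(G_3)$. □

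**Lemma 2.2.** *If $X$ is strictly convex and $U:C\to C$ is $\tau$-demicontractive, then $Fix(U)$ is closed and convex.*

*Proof.* We recall the classical argument. Put $T=\tau I+(1-\tau)U$. If $q_k\in Fix(U)$ and $q_k\to q$, then $\|Tq-q_k\|\le\|q-q_k\|\to0$, so $Tq=q$. If $x$ lies between two fixed points $q,q'$, then $\|Tx-q\|\le\|x-q\|$ and $\|Tx-q'\|\le\|x-q'\|$. Strict convexity forces $Tx=x$. □

The next lemma is a variant of the subsequence arguments of Maingé [10] and He and Yang [6].

**Lemma 2.3.** *Let $\{\sigma_n\}$ be a bounded real sequence with $L=\limsup_n\sigma_n$, and let $v_n>0$ with $\sum v_n=\infty$. For each $\varepsilon>0$, infinitely many $n$ satisfy*

$$|\sigma_{n+1}-L|\le\varepsilon\quad\text{and}\quad\sigma_n\le\sigma_{n+1}+\varepsilon v_n.$$

*Proof.* Otherwise there is $N$ such that, for $n\ge N$, the inequality $\sigma_{n+1}\ge L-\varepsilon$ implies $\sigma_n>\sigma_{n+1}+\varepsilon v_n$. There are arbitrarily large $m$ with $\sigma_m\ge L-\varepsilon$. Backward induction gives $\sigma_N\ge L-\varepsilon+\varepsilon\sum_{n=N}^{m-1}v_n$, which is impossible for large $m$. □

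**Lemma 2.4.** *Let $\{\xi_k\}\subset C$ be bounded and let $z\in C$. Assume either that $(G_1)$ and $(G_2)$ hold and $\xi_k\rightharpoonup z$, or that the norm is uniformly Gâteaux differentiable and $\{\xi_k\}$ Δ-converges to $z$. Then*

$$\limsup_k\langle y-z,J(\xi_k-z+e_k)\rangle\le0\quad\text{whenever } y\in C\text{ and }e_k\to0.\tag{2.2}$$

*Proof.* The first case is immediate. In the second, we use the standard asymptotic center argument (cf. [17]). Put $\zeta_k=\xi_k-z+e_k$. For $t\in(0,1)$, fact $(C_1)$ gives

$$2t\langle y-z,J(\zeta_k-t(y-z))\rangle\le\|\zeta_k\|^2-\|\zeta_k-t(y-z)\|^2.$$

The right side has a nonpositive upper limit, since $z+t(y-z)\in C$. Let $t\to0$ and use the uniform norm-to-weak\* continuity of $J$ on bounded sets. □

## 3. INERTIAL HALPERN SIMULTANEOUS ALGORITHMS IN BANACH SPACES

For (1.1) to be defined, the points $u_n$ must belong to $C$. We assume this throughout. It is implicit in [20], and it is automatic if $C=X$ or $\delta_n\equiv0$.

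**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Banach space $X$. Let $U_i:C\to C$ be $\tau_i$-demicontractive $(1\le i\le s)$, with $F=\bigcap_{i=1}^sFix(U_i)\ne\emptyset$. Assume one of the following:*

(a) *$X$ satisfies $(G_1)$–$(G_3)$, and each $I-U_i$ is demiclosed at the origin;*

(b) *$X$ is separable and uniformly convex with a uniformly Gâteaux differentiable norm, and each $I-U_i$ is Δ-demiclosed at the origin.*

*Let $u,x_{-1},x_0\in C$, $v_n\in(0,1)$, $\delta_n\in\mathbb R$ and $\alpha_n^i\in[0,1]$ with $\sum_{i=0}^s\alpha_n^i=1$. Let $\{x_n\}$ be generated by (1.1), and suppose that*

$(D_1)$ $v_n\to0$ *and* $\sum_{n=0}^\infty v_n=\infty$;

$(D_2)$ $\dfrac{\delta_n}{v_n}\|x_n-x_{n-1}\|\to0$;

$(D_3)$ $\liminf_n\alpha_n^0>\max_i\tau_i$;

$(D_4)$ $\liminf_n\alpha_n^i>0$ *for* $1\le i\le s$.

*Then $\{x_n\}$ converges strongly to the unique point $p\in F$ such that*

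$$\langle u-p,J(q-p)\rangle\le0,\qquad q\in F.\tag{3.1}$$

*Proof.* In both cases $(G_1)$ and $(G_3)$ hold. By Lemmas 2.1 and 2.2, $X$ is reflexive and $F$ is closed and convex.

**Step 1. Basic estimates.** Put $T_0=I$ and, for $1\le i\le s$,

$$T_i=\tau_iI+(1-\tau_i)U_i,\qquad\beta_n^i=\frac{\alpha_n^i}{1-\tau_i}.$$

With $\beta_n^0=1-\sum_{i=1}^s\beta_n^i$, we have $y_n=\sum_{i=0}^s\beta_n^iT_iu_n$. Conditions $(D_3)$ and $(D_4)$ give $\liminf_n\beta_n^i>0$ for $0\le i\le s$. Hence, for all large $n$ and all $q\in F$,

$$\|y_n-q\|\le\|u_n-q\|\le\|x_n-q\|+\|u_n-x_n\|,\tag{3.2}$$

where $\|u_n-x_n\|=o(v_n)$ by $(D_2)$. In particular, for large $n$,

$$\|x_{n+1}-q\|\le(1-v_n)\|x_n-q\|+v_n(\|u-q\|+1).$$

Thus $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ are bounded, and $x_{n+1}-y_n=v_n(u-y_n)\to0$.

**Step 2. The set $\{x_n\}$ is relatively compact and $\operatorname{dist}(x_n,F)\to0$.** Fix $q_0\in F$. In case (a), let $Y$ be the closed linear span of $q_0$ and all the $x_n$. In case (b), let $Y=X$. Extend $q_0$ to a dense sequence $\{q_l\}_{l\ge0}$ in $F\cap Y$, and put

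$$A_k=\operatorname{conv}\{q_0,\dots,q_k\}\subset F,\qquad d_k(x)=\operatorname{dist}(x,A_k),\qquad\rho_k=\limsup_{n\to\infty}d_k(x_n).$$

The numbers $\rho_k$ decrease to some $\rho\ge0$. Since each $A_k$ is a compact subset of $F$, it suffices to show that $\rho=0$. Suppose that $\rho>0$.

For each $k\ge1$, apply Lemma 2.3 to $\sigma_n=d_k(x_n)$. We obtain $n_1<n_2<\cdots$ such that $w_k=x_{n_k+1}$ satisfies

$$|d_k(w_k)-\rho_k|\le1/k,\qquad d_k(x_{n_k})\le d_k(w_k)+v_{n_k}/k.$$

Let $p_k\in A_k$ be nearest to $w_k$, and put $a_k=w_k-p_k$ and $f_k=Ja_k$. Then $\|a_k\|\to\rho$, and (3.2) gives

$$d_k(y_{n_k})\le d_k(u_{n_k})\le\|a_k\|+o(v_{n_k}).\tag{3.3}$$

By $(C_2)$,

$$\langle x-p_k,f_k\rangle\le\langle x-a,f_k\rangle,\qquad x\in X,\ a\in A_k.\tag{3.4}$$

In particular, $\langle y_{n_k}-p_k,f_k\rangle\le d_k(y_{n_k})\|a_k\|$. Therefore

$$\begin{aligned}\|a_k\|^2&=v_{n_k}\langle u-p_k,f_k\rangle+(1-v_{n_k})\langle y_{n_k}-p_k,f_k\rangle\\&\le v_{n_k}\langle u-p_k,f_k\rangle+(1-v_{n_k})\|a_k\|^2+o(v_{n_k}).\end{aligned}$$

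Rearranging, dividing by $v_{n_k}$ and using (3.4) again, we get

$$0<\rho^2\le\liminf_k\langle u-p_k,f_k\rangle\le\liminf_k\langle u-q_0,f_k\rangle.\tag{3.5}$$

So Lemma 2.1 applies to $\{a_k\}$ and its subsequences, with $h=u-q_0$. We use it twice.

First, let $p_k'\in A_k$ be nearest to $u_{n_k}$, and put $b_k^i=T_iu_{n_k}-p_k'$ for $0\le i\le s$. By (2.1) and (3.3), $\limsup_k\|b_k^i\|\le\rho$. By (3.4),

$$\sum_{i=0}^s\beta_{n_k}^i\langle b_k^i,f_k\rangle=\langle y_{n_k}-p_k',f_k\rangle\ge\langle y_{n_k}-p_k,f_k\rangle\to\rho^2.$$

Each $\langle b_k^i,f_k\rangle$ is at most $\rho^2+o(1)$, and the weights are eventually bounded away from zero. Hence $\langle b_k^i,f_k\rangle\to\rho^2$ for every $i$, and Lemma 2.1 yields $b_k^i-a_k\to0$. Since $b_k^i-b_k^0=(1-\tau_i)(U_iu_{n_k}-u_{n_k})$ for $i\geq1$, it follows that

$$U_iu_{n_k}-u_{n_k}\to0\quad(1\le i\le s),\qquad w_k-u_{n_k}\to0.\tag{3.6}$$

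Pass to a subsequence along which $u_{n_k}$ converges to some $z\in C$, weakly in case (a) and in the Δ-sense in case (b). By (3.6) and the demiclosedness assumption, $z\in F\cap Y$. Hence $d_k(z)\to0$. Moreover, (2.2) holds with $\xi_k=u_{n_k}$.

Fix $j$. Applying $(C_1)$ with the point of $A_j$ nearest to $w_k$, we obtain

$$\|w_k-z\|^2\le d_j(w_k)^2+2\max_{0\le l\le j}\langle q_l-z,J(w_k-z)\rangle.$$

By (2.2) and (3.6), $\limsup_k\|w_k-z\|\le\rho_j$. Since $j$ is arbitrary, $\limsup_k\|w_k-z\|\le\rho$. On the other hand, (3.4) gives

$$\langle w_k-z,f_k\rangle\ge\|a_k\|^2-d_k(z)\|a_k\|\to\rho^2.$$

A second application of Lemma 2.1, with $b_k=w_k-z$, shows that $p_k\to z$. Thus $f_k=J(u_{n_k}-z+e_k)$ with $e_k\to0$, and (2.2) yields

$$\limsup_k\langle u-p_k,f_k\rangle=\limsup_k\langle u-z,f_k\rangle\le0.$$

This contradicts (3.5). Hence $\rho=0$.

**Step 3. Inequality (3.1) has exactly one solution.** Define $g(x,q)=\langle u-x,J(x-q)\rangle$. This function is norm continuous on $X\times X$. Since $J$ is odd,

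$$g(x,q)+g(q,x)=-\|x-q\|^2.\tag{3.7}$$

Apply $(C_1)$ to $x_{n+1}-q=(y_n-q)+v_n(u-y_n)$. By Step 1, for each $q\in F$,

$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2+2v_ng(x_{n+1},q)+o(v_n).\tag{3.8}$$

Let $K$ be the closure of $\{x_n\}$, which is compact. Define probability measures $\mu_N$ on $K$ by

$$\int\varphi\,d\mu_N=\frac{\sum_{n=0}^Nv_n\varphi(x_{n+1})}{\sum_{n=0}^Nv_n},\qquad\varphi\in C(K).$$

A subsequence converges weak\* to a probability measure $\mu$. By Step 2 and $(D_1)$, $\int\operatorname{dist}(x,F)\,d\mu(x)=0$, so $\mu$ is concentrated on $K\cap F$. Summing (3.8) and dividing by $\sum_{n\le N}v_n$ gives

$$\int g(x,q)\,d\mu(x)\ge0,\qquad q\in F.\tag{3.9}$$

Integrating in $q$ and using (3.7), we find

$$0\le2\iint g(x,q)\,d\mu(x)\,d\mu(q)=-\iint\|x-q\|^2\,d\mu(x)\,d\mu(q).$$

So $\mu$ is the unit mass at a point $p\in F$. Now (3.9) says that $g(p,q)\ge0$ for all $q\in F$, which is (3.1). By (3.7),

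$$g(q,p)\le-\|q-p\|^2,\qquad q\in F.\tag{3.10}$$

This also proves uniqueness.

**Step 4. Convergence.** Let $L=\limsup_n\|x_n-p\|^2$. Lemma 2.3 gives $m_k\to\infty$ with

$$\|x_{m_k+1}-p\|^2\to L,\qquad\|x_{m_k}-p\|^2\le\|x_{m_k+1}-p\|^2+v_{m_k}/k.$$

By (3.8), $\liminf_kg(x_{m_k+1},p)\ge0$. By Step 2, a subsequence of $\{x_{m_k+1}\}$ converges to some $q\in F$. Then (3.10) gives $0\le g(q,p)\le-L$. Therefore $x_n\to p$. □

None of the three geometric conditions in (a) can be removed, even for one mapping and no inertia.

**Theorem 3.2.** *Let $X$ be a real Banach space which fails one of $(G_1)$–$(G_3)$, and let $\{v_n\}\subset(0,1)$ satisfy $(D_1)$. Then there are $u\in X$ and a quasi-nonexpansive mapping $U:X\to X$, with $I-U$ demiclosed at the origin, such that the sequence*

$$x_0=u,\qquad x_{n+1}=v_nu+(1-v_n)\frac{x_n+Ux_n}{2}\tag{3.11}$$

*does not converge strongly. If $X$ is smooth and fails $(G_2)$, then $U$ can be chosen continuous.*

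*Proof.* We choose the values $Ux_n$ recursively. We keep the points $x_n$ distinct, so that $U$ is well defined.

**Case 1. $(G_1)$ fails.** There are a unit vector $e$ and distinct unit functionals $f_0,f_1$ with $\langle e,f_0\rangle=\langle e,f_1\rangle=1$. These functionals are linearly independent, so some $u$ satisfies $\langle u,f_0\rangle=0$ and $\langle u,f_1\rangle=1$. Put $f_\theta=(1-\theta)f_0+\theta f_1$ and

$$Ux_n=\langle x_n,f_{\theta_n}\rangle e,$$

with $\theta_n\in[0,1]$ to be chosen. Then $x_n=\kappa_nu+\lambda_ne$, where $\kappa_0=1$ and $\kappa_{n+1}=v_n+(1-v_n)\kappa_n/2$. Thus $0<\kappa_n\to0$. Since $Ux_n=(\theta_n\kappa_n+\lambda_n)e$, the point $x_{n+1}$ depends injectively on $\theta_n$. We can therefore choose $\theta_n$ in any prescribed nondegenerate subinterval of $[0,1]$ so that $x_{n+1}\notin\{x_0,\dots,x_n\}$.

As long as $\theta_n\in[3/4,1]$, the numbers $t_n=\langle x_n,f_{3/4}\rangle=\frac34\kappa_n+\lambda_n$ satisfy

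$$t_{n+1}\ge(1-v_n)t_n+\tfrac34v_n.$$

By $(D_1)$, we reach $\lambda_n>2/3$ after finitely many steps. In the same way, using $f_{1/4}$, choices $\theta_n\in[0,1/4]$ lead to $\lambda_n<1/3$. Alternating between these two phases makes $\{x_n\}$ divergent.

Off the orbit, put $Ux=\langle x,f_0\rangle e$. Then $Fix(U)=\mathbb Re$. For each $x$ there is $\theta\in[0,1]$ such that

$$\|Ux-te\|=|\langle x-te,f_\theta\rangle|\le\|x-te\|,\qquad t\in\mathbb R.$$

So $U$ is quasi-nonexpansive. All its values lie in the weakly closed set $Fix(U)$, and hence $I-U$ is demiclosed at the origin.

**Case 2. $X$ is smooth and $(G_2)$ or $(G_3)$ fails.** After passing to a subsequence and rescaling if necessary, we are in one of the following situations.

(i) There are $u\in X$ and unit vectors $w_k\rightharpoonup0$ with $\langle u,Jw_k\rangle\ge1$.

(ii) There are $u\in X$ and $\varepsilon\in(0,1)$ such that, for each $\eta>0$, some unit functional $f$ satisfies $\langle u,f\rangle\ge1$ and $\operatorname{diam}S(f,\eta)>2\varepsilon$.

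Split the nonnegative integers into consecutive nonempty finite intervals $I_1,I_2,\dots$ with $\prod_{n\in I_k}(1-v_n)\le1/k$. Put $\eta_k=\min_{n\in I_k}v_n/(2\|u\|)<1/2$. In (i), let $f_k=Jw_k$. In (ii), let $f_k$ be a functional corresponding to $\eta_k$.

Given $x_n\ne0$ with $n\in I_k$, set

$$Ux_n=\|x_n\|c_n,\qquad c_n\in S(f_k,\eta_k),\quad\|c_n\|<1.$$

In (i), we require $c_n$ to be a positive multiple of $w_k$. In (ii), we require $\big\|c_n-x_n/\|x_n\|\big\|>\varepsilon$, which the lower bound on the diameter permits. These requirements are preserved when $c_n$ is multiplied by a number slightly below one. So we can also arrange that $x_{n+1}\notin\{0,x_0,\dots,x_n\}$.

By induction, $\|x_n\|\le\|u\|$. For $n\in I_k$, we have $\langle Ux_n,f_k\rangle\ge(1-\eta_k)\|x_n\|\ge\langle x_n,f_k\rangle-v_n/2$, and hence

$$\langle x_{n+1},f_k\rangle\ge(1-v_n)\langle x_n,f_k\rangle+\tfrac34v_n.$$

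At the first index $m$ after $I_k$, this gives $\langle x_m,f_k\rangle\ge\frac34-(\frac34+\|u\|)/k$. Therefore

$$\limsup_n\|x_n\|\ge3/4.\tag{3.12}$$

It remains to extend $U$ to $X$. In (ii), put $Ux=0$ off the orbit. Then $\|Ux\|\le\|x\|$ and $\|x-Ux\|\ge\varepsilon\|x\|$ for all $x$. So $Fix(U)=\{0\}$, the mapping $U$ is quasi-nonexpansive, and $I-U$ is demiclosed at the origin.

In (i), we have $c_n\rightharpoonup0$. For each $f\in X^*$, (3.11) gives $\limsup_n|\langle x_n,f\rangle|\le\frac12\limsup_n|\langle x_n,f\rangle|$. Thus $x_n\rightharpoonup0$, and the orbit has no nonzero accumulation point in norm. Choose $r_n\to0$ with

$$0<r_n<\tfrac13\operatorname{dist}\big(x_n,\{0\}\cup\{x_m:m\ne n\}\big),$$

and define

$$Ux=\|x\|\sum_{n=0}^\infty\max\Big\{0,1-\frac{\|x-x_n\|}{r_n}\Big\}c_n.$$

The balls $B(x_n,r_n)$ are disjoint and form a locally finite family in $X\setminus\{0\}$. Also $\|Ux\|<\|x\|$ for $x\ne0$. Hence $U$ is a continuous quasi-nonexpansive extension with $Fix(U)=\{0\}$.

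Suppose that $\xi_j\rightharpoonup z$ and $\xi_j-U\xi_j\to0$. On the $n$-th ball, $\|x-Ux\|\ge\frac23(1-\|c_n\|)\|x_n\|>0$. So each ball contains $\xi_j$ for only finitely many $j$. Since $c_n\rightharpoonup0$, we get $U\xi_j\rightharpoonup0$, and $z=0$. Thus $I-U$ is demiclosed at the origin.

In either situation, if $\{x_n\}$ converged strongly, then (3.11) would give $x_n-Ux_n\to0$. The limit would be $0$, contrary to (3.12). □

Call $X$ *admissible* if (1.1) converges strongly for every nonempty closed convex $C\subset X$, every finite family of demicontractive mappings $U_i:C\to C$ with a common fixed point and with each $I-U_i$ demiclosed at the origin, and all starting data and parameters as in Theorem 3.1. In these terms, [20, Theorem 3.1] shows that Hilbert spaces are admissible.

Iteration (3.11) is the case $s=1$, $\tau_1=0$, $\delta_n=0$, $\alpha_n^0=\alpha_n^1=1/2$ of (1.1). Theorems 3.1 and 3.2 therefore give the following characterization.

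**Corollary 3.1.** *A real Banach space is admissible if and only if it satisfies $(G_1)$, $(G_2)$ and $(G_3)$. A uniformly convex Banach space is admissible if and only if it satisfies $(G_1)$ and $(G_2)$.*

Recall that $X$ has the *Opial property* [15] if $\limsup_k\|w_k\|<\limsup_k\|w_k-y\|$ whenever $w_k\rightharpoonup0$ and $y\ne0$.

**Corollary 3.2.** *A uniformly convex Banach space with a uniformly Gâteaux differentiable norm is admissible if and only if it has the Opial property.*

*Proof.* We check that the Opial property is equivalent to $(G_2)$ here; this is essentially due to Gossez and Lami Dozo [4]. Let $w_k\rightharpoonup0$. The Opial property, applied to subsequences, shows that $\{w_k\}$ Δ-converges to $0$ in $C=X$. Lemma 2.4, applied to $\pm y$, then gives $(G_2)$.

Conversely, $(G_2)$ and $(C_1)$ show that $0$ minimizes $y\mapsto\limsup_k\|w_k-y\|$. By uniform convexity, the minimizer is unique. □

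**Corollary 3.3.** *Let $X$ have a uniformly Gâteaux differentiable norm and a $1$-unconditional basis. Then $X$ is admissible if and only if it satisfies $(G_3)$.*

*Proof.* It suffices to verify $(G_2)$. Let $\{e_j\}$ be the basis. If the $j$-th coordinate of $w$ vanishes, then $\|w+te_j\|\ge\|w\|$ for all $t$, so $\langle e_j,Jw\rangle=0$. If $w_k\rightharpoonup0$, its $j$-th coordinate tends to zero. Uniform norm-to-weak\* continuity of $J$ on bounded sets then gives $\langle e_j,Jw_k\rangle\to0$. Since $\{Jw_k\}$ is bounded, $(G_2)$ follows. □

**Remark 3.1.** The results above relate to [20, Theorem 3.1] as follows.

(a) In a Hilbert space, (3.1) means $p=P_Fu$. By Remark 2.1, that theorem is a special case of Theorem 3.1, with the same constants.

(b) By Corollary 3.1, the class of spaces in Theorem 3.1(a) cannot be enlarged.

(c) Inequality (3.1) characterizes the sunny nonexpansive retraction of $C$ onto $F$; see [3]. Its existence is a conclusion of the proof, although the $U_i$ need not be continuous.

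We finish with three examples. Standard facts about the classical spaces can be found in [9].

**Example 3.1.** Let $X=\ell_r(\ell_t)$, where $1<r,t<\infty$ and $r\ne t$. This space is uniformly convex and uniformly smooth, so it is admissible by Corollary 3.3.

For $k\ge2$, put $\xi_k=(e_1,e_1+e_k,0,\dots)$. Then $\xi_k\rightharpoonup z=(e_1,e_1,0,\dots)$. The functional $Jz$ is a multiple of $(e_1,e_1,0,\dots)$, whereas

$$J\xi_k\rightharpoonup c\,(e_1,2^{r/t-1}e_1,0,\dots)\quad\text{for some }c>0.$$

Hence no duality mapping of $X$, whatever its gauge, is weakly sequentially continuous. Moreover, some $u$ satisfies $\langle u,Jz\rangle=0<\lim_k\langle u,J\xi_k\rangle$. For $F=\mathbb Rz$, the solution of (3.1) is then $p=0$, and (1.2) fails.

**Example 3.2.** Let $X=L_r[0,1]$, where $1<r<\infty$ and $r\ne2$. As in [15], put $w_k(t)=\phi(kt)$, where $\phi$ is $1$-periodic and equals $2$ on $[0,1/3)$ and $-1$ on $[1/3,1)$. Then $w_k\rightharpoonup0$, while $Jw_k$ converges weakly to a positive multiple of the nonzero constant $2^{r-1}-2$.

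Thus $(G_2)$ fails. By Theorem 3.2, the theorem of [20] is false in this space, even for one continuous quasi-nonexpansive mapping. By Theorem 3.1(b), it becomes true when demiclosedness is replaced by Δ-demiclosedness.

**Example 3.3.** An admissible space need not be uniformly convex or have the Opial property. Let $|\cdot|_2$ and $B$ be the usual norm and closed unit ball of $\ell_2$, and put

$$D=\Big\{x\in\ell_2:|x(j)|+\frac{|x|_2}{2j}\le1\ \text{ for all }j\ge1\Big\}.$$

Then $\frac23B\subset D\subset2B$. Let $X$ be $\ell_2$ with unit ball $D+B$. Its dual norm $\sup_Df+|f|_2$ is the sum of a Hilbert norm and an equivalent norm, so it is uniformly convex. Hence $X$ is uniformly smooth. The usual basis is $1$-unconditional.

To verify $(G_3)$, let $f_k$ be unit functionals with $\inf_k\operatorname{diam}S(f_k,1/k)>0$. It suffices to prove that $\langle e_j,f_k\rangle\to0$ for each $j$. Decompose points of these slices into their $D$ and $B$ components. Since $B$ is uniformly convex, we obtain $a_k,b_k\in D$ with

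$$\liminf_k|a_k-b_k|_2>0,\qquad\langle a_k,f_k\rangle=\sup_Df_k-o(1),\qquad\langle b_k,f_k\rangle=\sup_Df_k-o(1).$$

There is $\eta>0$ such that $|a_k|_2+|b_k|_2-|a_k+b_k|_2\ge2\eta$ for large $k$. Otherwise $a_k/|a_k|_2-b_k/|b_k|_2\to0$ along a subsequence. Applying $f_k$ and using $\inf_k\sup_Df_k>0$ would then give $a_k-b_k\to0$ along it.

Consequently, $m_k=(a_k+b_k)/2$ satisfies

$$|m_k(l)|+\frac{|m_k|_2}{2l}\le1-\frac{\eta}{2l},\qquad l\ge1.$$

Hence $m_k\pm\frac{\eta}{4j}e_j\in D$ for every $j$. Since $\langle m_k,f_k\rangle=\sup_Df_k-o(1)$, we get $\langle e_j,f_k\rangle\to0$. By Corollary 3.3, $X$ is admissible.

Finally, let $|t|\le1/4$. Then $e_n+te_1\in(1+o(1))D$, and the $n$-th coordinate is at most $2$ on $D+B$. Therefore $\|2e_n+te_1\|\to1$ as $n\to\infty$. This rules out both uniform convexity and the Opial property.
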